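# Beating the curse of dimensionality in optimal switching and non-convex stochastic control

Claude

*Autonomous unpublished manuscript*

Chen and Goldberg showed that a bounded optimal stopping problem can be solved to fixed accuracy from a simulator alone, whatever the dimension and path-dependence of the driving process. They asked how far this extends into stochastic control. The known extensions either require convexity or pay exponentially in the number of changes of action.

We remove both restrictions. A controller moves among $n$ points of a metric space for $T$ periods, paying non-negative costs that depend arbitrarily on the history of an exogenous process. The one structural assumption is that starting a move from the wrong point costs at most the distance to the right one. We construct a policy that matches any other policy up to $\epsilon$ times the latter's cost and distance travelled, plus $\delta$. It uses $T^{O(\epsilon^{-2}\log^4(nT/\delta))}$ simulated paths. This gives quasi-polynomial approximation schemes for optimal switching with any number of modes, and for compound options with any number of stages. The same method handles arbitrarily large portfolios of complementary options. The proof iterates a new prophet inequality, in which the prophet pays for foresight at a separate price for each distance scale. We also show that exponential dependence on $1/\epsilon$ is unavoidable.

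*Key words:* stochastic control, optimal switching, compound options, metrical task systems, non-Markovian, nested simulation, prophet inequalities, approximation schemes

## 1. Introduction

### 1.1. Overview of problem and literature

Many control problems have a modest controlled state, such as the operating mode of a plant or the stage reached by a project, together with an enormous uncontrolled one. Let $\mathbf Y=\{Y_t,t\in[1,T]\}$ be an exogenous process of arbitrary dimension, and let $\mathcal F_t$ be generated by $Y_{[t]}\triangleq(Y_1,\dots,Y_t)$. The controller starts at a point $x_0$ of a set $S$ of size $n$. After observing $Y_t$, it moves from $X_{t-1}$ to a point $X_t$ of its choice and pays an $\mathcal F_t$-measurable cost $c_t(X_{t-1},X_t)$. The law of $\mathbf Y$ is available only through a simulator that continues any given history.

Sampled scenario trees solve this problem independently of the dimension of $\mathbf Y$, but at a cost exponential in $T$ (Kearns et al. (2002), Shapiro and Nemirovski (2005), Swamy and Shmoys (2012)). Multilevel estimators address the dependence on the accuracy rather than on the horizon (Zhou et al. (2021), Şen et al. (2026)). Regression methods need good basis functions (Carmona and Ludkovski (2008)). Cutting-plane methods for non-convex problems need an explicit tree or independent stages (Zhang and Sun (2019)).

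Chen and Goldberg (2018) broke the exponential barrier for optimal stopping. They solve the problem in hindsight, take conditional expectations, and repeat. After $k$ rounds the error is at most $1/(k+1)$. AmaniHamedani et al. (2026) obtain relative-error guarantees for stopping under stronger oracles.

Chen and Goldberg asked whether their approach extends to general control, and proposed problems with few changes of action as a starting point. Nesting a stopping algorithm once per change handles such problems (see also Chen (2021)), but the cost is exponential in the number of changes. Recursive gradient methods allow many decisions, provided the problem is convex or can be rounded from a convex relaxation (Cetin et al. (2025), Zhang and Jaillet (2025)).

Optimal switching illustrates what is left. With metric switching costs, it is the stochastic version of the metrical task system of Borodin et al. (1992). Worst-case online algorithms come within a factor $O(\log^2n)$ of a clairvoyant (Bubeck et al. (2021)), and this factor is tight (Bubeck et al. (2023)). Comparison with an ordinary prophet therefore cannot certify near-optimality. **To our knowledge, no subexponential method was known that comes within a factor $1+\epsilon$ of the optimal switching policy under general path-dependence.**

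Several of our ingredients have precedents.

- Penalizing a clairvoyant is the idea behind information relaxations (Brown et al. (2010)) and progressive hedging (Rockafellar and Wets (1991)).
- Our telescoping argument is of the type introduced by Csiszár and Tusnády (1984). Rawlik et al. (2012) use related iterations for control.
- Lemma 2 is a calculation with directed information (Massey (1990)).
- Entropies weighted by distance scale come from the online algorithms of Bubeck et al. (2021) and Coester and Lee (2019).

The main new step is Theorem 1. It converts a plan that anticipates little at every scale into an implementable policy of nearly the same cost.

### 1.2. Summary of state-of-the-art

Under general path-dependence, existing guarantees require at least one of the following: 1. a number of samples exponential in the horizon or in the number of action changes; 2. convexity; 3. a good approximation architecture; or 4. an approximation factor that does not tend to one.

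## 2. Main Results

### 2.1. Additional notations

Let $n,T\ge2$, and let $\rho$ be a metric on $S$, scaled to have diameter at most $1$. Costs lie in $[0,B]$ for some finite $B$. Our structural assumption is

$$c_t(x,z)\le\rho(x,y)+c_t(y,z)\qquad\text{for all }t\text{ and }x,y,z\in S.\tag{1}$$

No regularity is assumed in the destination $z$, in time, or in the history.

A *policy* $\mathbf X$ chooses $X_t$ as a function of $Y_{[t]}$ and of randomness independent of $\mathbf Y$. Let

$$\mathrm{COST}(\mathbf X)\triangleq E\sum_tc_t(X_{t-1},X_t),\qquad \mathrm{LEN}(\mathbf X)\triangleq E\sum_t\rho(X_{t-1},X_t),$$

and let $\mathrm{OPT}\triangleq\inf_{\mathbf X}\mathrm{COST}(\mathbf X)$. Logarithms are natural, $I(\cdot)$ is an indicator, and $\mathcal F_0$ is trivial.

**Scales.** Fix successively finer partitions $\mathcal P_0,\dots,\mathcal P_J$ of $S$. Here $\mathcal P_0=\{S\}$, the cells of $\mathcal P_J$ are singletons, and the cells of $\mathcal P_{j-1}$ have diameter at most $w_j\triangleq8^{1-j}$. Note that $\sum_{j\ge1}w_j\le8/7$. Write $[x]_j$ for the cell of $\mathcal P_j$ containing $x$, and let

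$$\sigma(x,y)\triangleq\sum_{j=1}^Jw_jI\big([x]_j\ne[y]_j\big).$$

**Plans.** A *plan* $q=(q_1,\dots,q_T)$ is a sequence of probability distributions on $S\times S$ with matching marginals. That is, $q_t$ has marginals $\mu_{t-1}$ and $\mu_t$, and $\mu_0$ is the point mass at $x_0$. We write $\langle f,q_t\rangle$ for the mean of $f$ under $q_t$.

**Guides.** A *guide* $\pi$ consists of a stochastic matrix $\pi_t^j$ on $\mathcal P_j$, with positive entries, for each $t\in[1,T]$ and $j\in[1,J]$. Its *slice* at time $t$ is $\pi_t\triangleq(\pi_t^j)_j$. A random guide is *non-anticipative* if, for every $t$, the conditional law of $(\pi_1,\dots,\pi_t)$ given $\mathbf Y$ depends only on $Y_{[t]}$. The deviation of a plan from a guide at scale $j$ is

$$D_j(q,\pi)\triangleq\sum_t\sum_{A,A'\in\mathcal P_j}q_t(A\times A')\log\frac{q_t(A\times A')}{\mu_{t-1}(A)\,\pi_t^j(A,A')}.$$

Finally, fix $\beta\in(0,\frac12]$ and $\delta\in(0,1)$. Let $\lambda\triangleq5J/\beta$ and $\ell\triangleq\log(2nT/\delta)$.

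### 2.2. A prophet who pays for foresight

Define

$$\tilde c_t\triangleq(1+\beta)c_t+8\beta\sigma,\qquad \Phi(q,\pi)\triangleq\sum_t\langle\tilde c_t,q_t\rangle+\lambda\sum_{j=1}^Jw_jD_j(q,\pi).$$

Consider a prophet who sees all of $\mathbf Y$, chooses a plan, and pays $\Phi$. Such a prophet has no advantage.

**THEOREM 1.** *Let $q$ be a random plan, depending on $\mathbf Y$ in any way, and let $\pi$ be a non-anticipative guide. Then $\mathrm{OPT}\le E[\Phi(q,\pi)]$. Moreover, for every $N\ge1$ there is a policy of cost at most*

$$E[\Phi(q,\pi)]+8T\sqrt{n/N}.$$

*At time $t$, this policy uses $N$ independent samples from the conditional law of $q_t$ given $Y_{[t]}$, and a number of operations polynomial in $n,J,N$.*

### 2.3. Approximation guarantees and rate of convergence

We now let the prophet improve the guide. For a trajectory $\mathbf x=(x_1,\dots,x_T)$, let

$$R(\mathbf x,\pi)\triangleq\lambda\sum_t\sum_jw_j\log\frac1{\pi_t^j([x_{t-1}]_j,[x_t]_j)}\ \ge0.$$

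Let $\mathcal G$ be the set of guides whose entries are all at least $\zeta\triangleq\delta/(24\lambda Tn)$. The following lemma is a consequence of convex duality.

**LEMMA 1.** *Given the costs along one path and a guide $\pi\in\mathcal G$, one can compute a plan $q$ and a guide $\kappa\in\mathcal G$ such that*

$$\Phi(q,\pi)\le\sum_t\tilde c_t(x_{t-1},x_t)+R(\mathbf x,\pi)-R(\mathbf x,\kappa)+\frac\delta4\qquad\text{for every trajectory }\mathbf x.\tag{2}$$

*The computation is deterministic, and takes time polynomial in $n,T,B,\lambda,1/\delta$.*

Let $\xi\triangleq\delta/(2T)$. Let $\pi^{\rm init}\in\mathcal G$ be the guide that, at every time and scale, stays in its cell with probability $1-\xi$ and otherwise picks a uniform cell. We define two mutually recursive routines.

> **Algorithm $\mathrm{GUIDE}_k(y_{[t]})$:**
> If $k=0$, return $\pi_t^{\rm init}$.
> Otherwise, simulate one path $\mathbf y'$ of $\mathbf Y$ conditioned on $Y_{[t]}=y_{[t]}$.
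> Call $\mathrm{PROPHET}_{k-1}(\mathbf y')$, and return the slice $\kappa_t$ of its output.

> **Algorithm $\mathrm{PROPHET}_k(\mathbf y)$:**
> For $t=1$ to $T$, obtain $\pi_t$ from an independent call to $\mathrm{GUIDE}_k(y_{[t]})$.
> Apply Lemma 1 to $\pi$ and the costs along $\mathbf y$.
> Return $(q,\pi,\kappa)$.

Let $H_k$ be the mean of $\Phi(q,\pi)$ for the output of $\mathrm{PROPHET}_k(\mathbf Y)$. It involves $k$ levels of nesting. Let $E_K\triangleq K^{-1}\sum_{k=0}^{K-1}H_k$.

**THEOREM 2.** *For every $K\ge1$ and every policy $\mathbf X$,*

$$\mathrm{OPT}\le E_K\le(1+\beta)\mathrm{COST}(\mathbf X)+\Big(8\beta+\frac{\lambda\ell}K\Big)\Big(E\sum_t\sigma(X_{t-1},X_t)+\delta\Big)+\frac\delta4.$$

### 2.4. Algorithmic results

#### 2.4.1. Formal computational and sampling model

We use the sampling model of Chen and Goldberg (2018). One *call* to the simulator takes a history $y_{[t]}$ and returns an independent full path with the corresponding conditional law. Costs can be evaluated along any path, and arithmetic operations take unit time. The dimension of $\mathbf Y$ affects only the time needed to simulate a path and evaluate its costs, which we count separately.

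#### 2.4.2. Main algorithmic results

**THEOREM 3.** *There is an absolute constant $C_0$ with the following property. Under (1), for all $\epsilon,\delta\in(0,1)$ there is a randomized policy $\hat{\mathbf X}$ such that*

$$\mathrm{COST}(\hat{\mathbf X})\le(1+\epsilon)\,\mathrm{COST}(\mathbf X)+\epsilon\,\mathrm{LEN}(\mathbf X)+\delta\qquad\text{for every policy }\mathbf X.$$

*It makes at most $M\triangleq T^{C_0\epsilon^{-2}\ell^4}$ simulator calls. Its remaining work is at most $M$ times a polynomial in $n,T,B,1/\epsilon,1/\delta$.*

**Thus a polylogarithmic depth of nesting suffices even when the problem is non-convex and the optimal policy changes action in every period. The number of changes is replaced by the distance travelled, which enters the error and not the running time.**

In optimal switching, the distance travelled is already part of the cost.

**COROLLARY 1 (Optimal switching).** *Let $c_t(x,y)=d_t(x,y)+g_t(y)$, where $g_t\ge0$ is an arbitrary bounded adapted running cost. Suppose that the adapted switching cost $d_t$ satisfies the triangle inequality, and that $\rho/\Lambda\le d_t\le\rho$ for some $\Lambda\ge1$. Then a policy of cost at most $(1+\epsilon)\mathrm{OPT}+\delta$ can be implemented with $T^{O(\Lambda^2\epsilon^{-2}\ell^4)}$ calls.*

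The case $\Lambda=1$ covers every metrical task system with bounded costs. An example is cash management with fixed and proportional transfer fees and arbitrary holding costs. Since $n$ enters the exponent only through $\log n$, the bound remains quasi-polynomial for polylogarithmically many accounts, each with polynomially many levels.

**COROLLARY 2 (Compound options).** *Let $Z_t^i\in[0,v_i]$ be adapted, for $i\in[1,m]$, where $v_i>0$ and $\sum_iv_i=1$. Then $E\sum_iZ^i_{\tau_i}$ can be minimized to within $\epsilon$, over stopping times $1\le\tau_1\le\dots\le\tau_m\le T$, with $T^{O(\epsilon^{-2}\log^4(mT/\epsilon))}$ calls.*

For comparison, nesting a stopping algorithm stage by stage places $m$ itself in the exponent.

When decisions are complements, the method also handles exponentially many controlled states. Recall that $F$ is *submodular* if $F(\tau\wedge\tau')+F(\tau\vee\tau')\le F(\tau)+F(\tau')$, with minima and maxima taken coordinatewise.

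**THEOREM 4.** *Let $F:[1,T]^m\to[0,1]$ depend on the whole path $\mathbf Y$. Suppose that on every path $F$ is submodular and satisfies*

$$|F(\tau)-F(\tau')|\le\sum_iv_iI(\tau_i\ne\tau_i'),$$

*for constants $v_i\ge0$ summing to $1$. Then one can implement randomized stopping times $\tau_1,\dots,\tau_m$ that minimize $E[F(\tau)]$ to within $\epsilon$. This takes at most $T^{\lceil\epsilon^{-2}\log T\rceil}$ calls, for every $m$. The remaining work is at most this bound times a polynomial in $m,T,1/\epsilon$.*

Our last result shows that the term $\epsilon\,\mathrm{LEN}$ cannot be dropped from Theorem 3.

**THEOREM 5.** *For every $h\ge2$ there is a family of instances satisfying (1), with $T=h+2$, $n\le64h^2$ and $B=1$, such that the following hold.*

1. *Each instance has a policy of cost $0$ and length at most $h+1$.*
2. *Any algorithm making fewer than $2^{h-1}$ calls has expected cost at least $0.4$ on some instance.*

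Taking $\epsilon=1/(5(h+1))$ and $\delta=0.1$ shows that the guarantee of Theorem 3 requires $2^{\Omega(1/\epsilon)}$ calls.

Our upper bounds are quasi-polynomial, not polynomial. For a single stopping decision at fixed accuracy, the bound of Chen and Goldberg is better. We make no claim that the algorithms are practical as stated.

### 2.5. Outline of rest of paper

Section 3 proves the prophet inequality. Section 4 proves the rate of convergence and the lower bound. Section 5 derives the algorithmic results, and Section 6 lists open questions. Section 7 proves Lemma 1.

## 3. Proof of Theorem 1

### 3.1. Simple intuition

Think of the prophet's position as hidden, and define

$$p_t\triangleq E[\mu_t\mid\mathcal F_t],\qquad r_t\triangleq E[\mu_{t-1}\mid\mathcal F_t].$$

In period $t$ our belief about that position changes twice. The news $Y_t$ takes it from $p_{t-1}$ to $r_t$, where $E[r_t\mid\mathcal F_{t-1}]=p_{t-1}$. The prophet's move then takes it from $r_t$ to $p_t$.

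A controller whose position has law $r_t$ can copy the move at the same expected cost. The difficulty lies in following the news. Following it exactly costs the total variation of a martingale, whereas entropy controls only its quadratic variation.

We therefore let the controller's law differ from the belief by a factor $1\pm\beta$, and repair it only when this tolerance is exceeded. Discrepancies at scale $j$ are repaired inside cells of $\mathcal P_{j-1}$. News about fine details is then paid for only at fine distances.

### 3.2. The amount of news

For a distribution $p$ on $S$, let $h_j(p)\triangleq-\sum_{A\in\mathcal P_j}p(A)\log p(A)$.

**LEMMA 2.** *For every $j$, $\ \sum_tE[h_j(p_{t-1})-h_j(r_t)]\le E[D_j(q,\pi)]$.*

*Proof:* Given $(\mathbf Y,q,\pi)$, let $A_0=[x_0]_j,A_1,\dots,A_T$ be the Markov chain on $\mathcal P_j$ whose consecutive pairs have laws $q_t(A\times A')$. Call its law $Q$. Let $\Pi$ be the law of the chain with the same starting cell and transition matrices $\pi_t^j$. By the chain rule, $D_j(q,\pi)=\mathrm{KL}(Q\|\Pi)$.

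Let $\bar Q$ and $\bar\Pi$ be the conditional means of $Q$ and $\Pi$ given $\mathbf Y$. Write $\mathsf H$ for Shannon entropy. Joint convexity of relative entropy gives

$$E[D_j]\ge E\,\mathrm{KL}(\bar Q\|\bar\Pi)=-\mathsf H(A_{[T]}\mid Y_{[T]})-\sum_tE\log\bar\Pi(A_t\mid A_{[t-1]}).$$

Since $\pi$ is non-anticipative, the kernel $\bar\Pi(\cdot\mid\cdot)$ at time $t$ is $\mathcal F_t$-measurable. Gibbs' inequality and the chain rule therefore give

$$
\begin{aligned}
E[D_j]&\ge\sum_t\mathsf H(A_t\mid A_{[t-1]},Y_{[t]})-\mathsf H(A_{[T]}\mid Y_{[T]})\\
&=\sum_t\Big(\mathsf H(A_{[t-1]}\mid Y_{[t-1]})-\mathsf H(A_{[t-1]}\mid Y_{[t]})\Big).
\end{aligned}
$$

The $t$-th term is the mutual information between $A_{[t-1]}$ and $Y_t$ given $Y_{[t-1]}$. It can only decrease when $A_{[t-1]}$ is replaced by $A_{t-1}$. The conditional laws of $A_{t-1}$ given $Y_{[t-1]}$ and given $Y_{[t]}$ are those induced by $p_{t-1}$ and $r_t$. The resulting term is thus $E[h_j(p_{t-1})-h_j(r_t)]$. *Q.E.D.*

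### 3.3. A potential function

Let $\gamma\triangleq\beta/J$. For $a,b\ge0$, and distributions $\nu,p$ on $S$, define

$$\phi_j(a,b)\triangleq\max_{|s|\le1}\Big\{s(a-b)-b\gamma\Big((j-1)|s|+\frac{s^2}2\Big)\Big\},$$

$$\Psi(\nu,p)\triangleq2\sum_{j=1}^Jw_j\sum_{A\in\mathcal P_j}\phi_j\big(\nu(A),p(A)\big).$$

From the definition, $\phi_j\ge0$, $\phi_j(b,b)=0$, $\phi_j(a,0)=a$, and

$$|\phi_j(a,b)-\phi_j(a',b')|\le|(a-b)-(a'-b')|+\beta|b-b'|.\tag{3}$$

For $b>0$ we have $\phi_j(a,b)=bf_j(a/b)$, where $f_j$ is convex. Its derivative is the maximizing $s$, namely

$$f_j'(\theta)=\mathrm{sign}(\theta-1)\min\Big\{1,\Big(\frac{|\theta-1|}\gamma-(j-1)\Big)^+\Big\}.\tag{4}$$

**LEMMA 3.** *The potential has the following properties.*

**(a)** *$\Psi\ge0$, $\Psi(p,p)=0$, and $|\Psi(\nu,p)-\Psi(\nu,p')|\le4\|p-p'\|_1$.*

**(b) News.** *If $r$ is a random distribution with mean $p$, then*

$$E\Psi(\nu,r)\le\Psi(\nu,p)+\lambda\sum_jw_j\big(h_j(p)-Eh_j(r)\big).$$

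**(c) Repair.** *Given $\nu$ and $r$, one can compute in polynomial time a coupling of $\nu$ with a distribution $\nu'$ satisfying $|\nu'(x)-r(x)|\le\beta r(x)$ for all $x$. The mean of $\rho$ under this coupling is at most $\Psi(\nu,r)-\Psi(\nu',r)$.*

**(d) Move.** *Let $u$ be a distribution on $S\times S$ with marginals $r$ and $p$. Suppose $|\nu'-r|\le\beta r$ pointwise. Let $\nu''$ be the image of $\nu'$ under the kernel $u(x,\cdot)/r(x)$. Then*

$$\Psi(\nu'',p)\le\Psi(\nu',r)+8\beta\langle\sigma,u\rangle.$$

*Proof:* **(a)** The Lipschitz bound follows from (3), since $2\cdot\frac87\cdot(1+\beta)\le4$. The other claims are immediate.

**(b)** By (4), $f_j''\le1/\gamma$ almost everywhere, and $f_j''$ vanishes above $1+\beta$. Hence, with $\theta=a/b$,

$$\partial_b^2\phi_j(a,b)=\frac{\theta^2f_j''(\theta)}b\le\frac9{4\gamma b}.$$

As $\partial_b\phi_j$ is locally Lipschitz, the function $b\mapsto\frac9{4\gamma}b\log b-\phi_j(a,b)$ is convex on $(0,\infty)$. By continuity it is convex on $[0,\infty)$. Apply Jensen's inequality with $a=\nu(A)$ and $b=r(A)$, sum over cells and scales, and use $2\cdot\frac9{4\gamma}\le\lambda$.

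**(c)** We modify $\nu$ in stages $j=1,\dots,J$. After stage $j$, every $A\in\mathcal P_j$ will satisfy

$$|\nu(A)-r(A)|\le j\gamma\,r(A).\tag{5}$$

This holds trivially for $j=0$. Call two cells of $\mathcal P_j$ *siblings* if they lie in the same cell of $\mathcal P_{j-1}$. Stage $j$ has two passes.

- While some $A$ has $\nu(A)>(1+j\gamma)r(A)$, condition (5) for its parent provides a sibling $A'$ with $\nu(A')<(1+(j-1)\gamma)r(A')$. Transfer mass from $A$ to $A'$ until one of these inequalities becomes an equality.
- Then, while some $A$ has $\nu(A)<(1-j\gamma)r(A)$, there is likewise a sibling $A'$ with $\nu(A')>(1-(j-1)\gamma)r(A')$. Transfer mass from $A'$ to $A$ until one of these inequalities becomes an equality.

Within a cell, mass is removed proportionally and added at an arbitrary point. A cell that reaches equality takes no further part in that pass, so each pass has at most $n$ transfers. The second pass preserves the upper bounds obtained in the first. This establishes (5). For $j=J$, (5) is the required pointwise bound.

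It remains to price the transfers. Each unit of mass transferred in stage $j$ travels at most $w_j$, and affects $\Psi$ as follows.

- Coarser scales are unchanged.
- The contribution of scale $j$ falls by at least $2w_j$. Indeed, by (4) and $\phi_j(a,0)=a$, the term of $A$ falls at unit rate, while that of $A'$ does not rise.
- By (3), finer scales rise by at most $4\sum_{i>j}w_i\le4w_j/7$.

Thus $\Psi$ falls by at least the distance travelled. Composing the transfers and using the triangle inequality gives the coupling.

**(d)** Let $m_j$ be the $u$-mass of the pairs separated by $\mathcal P_j$. The mass that $\nu'$ sends from $x$ to $y$ differs from $u(x,y)$ by at most $\beta u(x,y)$. Only separated pairs change the mass of a cell, and each affects two cells. Therefore

$$\sum_{A\in\mathcal P_j}|p(A)-r(A)|\le2m_j,\qquad\sum_{A\in\mathcal P_j}\big|(\nu''-p)(A)-(\nu'-r)(A)\big|\le2\beta m_j.$$

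By (3), $\Psi$ rises by at most $8\beta\sum_jw_jm_j=8\beta\langle\sigma,u\rangle$. *Q.E.D.*

### 3.4. The policy, and proof of Theorem 1

The policy maintains a distribution $\nu_t$, starting from the point mass $\nu_0$ at $x_0$.

> **Period $t$:**
> Let $\hat q_t$ be the average of $N$ fresh samples of $q_t$ given $Y_{[t]}$. Call its marginals $\hat r_t$ and $\hat p_t$.
> Apply Lemma 3(c) to $(\nu_{t-1},\hat r_t)$, obtaining $\nu_t'$ and a coupling.
> Draw $X_t'$ from this coupling, conditionally on $X_{t-1}$.
> Move to a point $X_t$ drawn from $\hat q_t(X_t',\cdot)/\hat r_t(X_t')$.
> Let $\nu_t$ be the image of $\nu_t'$ under the same kernel.

*Proof of Theorem 1:* The samples do not depend on the controller's realized positions. By induction, given $\mathbf Y$ and all samples, $X_t'$ has law $\nu_t'$ and $X_t$ has law $\nu_t$.

By (1), the cost in period $t$ is at most $\rho(X_{t-1},X_t')+c_t(X_t',X_t)$. Since $\nu_t'\le(1+\beta)\hat r_t$, and $c_t$ is non-negative and $\mathcal F_t$-measurable,

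$$E\,c_t(X_t',X_t)\le(1+\beta)E\langle c_t,\hat q_t\rangle=(1+\beta)E\langle c_t,q_t\rangle.\tag{6}$$

Parts (c) and (d) of Lemma 3 give

$$E\rho(X_{t-1},X_t')\le E\Psi(\nu_{t-1},\hat r_t)-E\Psi(\nu_t,\hat p_t)+8\beta E\langle\sigma,q_t\rangle.\tag{7}$$

A variable in $[0,1]$ has variance at most its mean. By Cauchy–Schwarz, $E\|\hat r_t-r_t\|_1$ and $E\|\hat p_t-p_t\|_1$ are therefore at most $\sqrt{n/N}$. By part (a), removing the hats in (7) costs at most $8\sqrt{n/N}$.

Given $Y_{[t-1]}$, the distribution $\nu_{t-1}$ is independent of $Y_t$. Conditionally on $(Y_{[t-1]},\nu_{t-1})$, the mean of $r_t$ is thus $p_{t-1}$, and part (b) applies. We obtain

$$
\begin{aligned}
E\rho(X_{t-1},X_t')\le{}&E\Psi(\nu_{t-1},p_{t-1})-E\Psi(\nu_t,p_t)+8\beta E\langle\sigma,q_t\rangle\\
&+\lambda\sum_jw_jE[h_j(p_{t-1})-h_j(r_t)]+8\sqrt{n/N}.
\end{aligned}
$$

Add (6) and sum over $t$. The potential terms telescope to a non-positive quantity, because $\Psi(\nu_0,p_0)=0$. Lemma 2 bounds the entropy terms. The total is at most $E[\Phi(q,\pi)]+8T\sqrt{n/N}$. Letting $N\to\infty$ gives the bound on OPT. *Q.E.D.*

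## 4. Rate of convergence and proofs of Theorems 2 and 5

### 4.1. Proof of Theorem 2

*Proof of Theorem 2:* Let $(q^{(k)},\pi^{(k)},\kappa^{(k)})$ be the output of $\mathrm{PROPHET}_k(\mathbf Y)$. Each slice $\pi_t^{(k)}$ is computed from $Y_{[t]}$ and fresh randomness. So $\pi^{(k)}$ is non-anticipative, and Theorem 1 gives $\mathrm{OPT}\le H_k$.

For the upper bound, we may condition on the private randomness of $\mathbf X$ and assume that $X_t$ is a function of $Y_{[t]}$. By construction,

$$\big(Y_{[t]},\kappa_t^{(k)}\big)\quad\text{and}\quad\big(Y_{[t]},\pi_t^{(k+1)}\big)\quad\text{have the same law.}$$

The $t$-th term of $R(\mathbf X,\cdot)$ depends only on $Y_{[t]}$ and the slice at time $t$. Hence

$$E\,R(\mathbf X,\kappa^{(k)})=E\,R(\mathbf X,\pi^{(k+1)}).\tag{8}$$

Apply (2) with $\mathbf x=\mathbf X$, take expectations, and sum over $k<K$. By (8) the sum telescopes. Since $R\ge0$,

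$$E_K\le E\sum_t\tilde c_t(X_{t-1},X_t)+\frac{E\,R(\mathbf X,\pi^{\rm init})}K+\frac\delta4.$$

Under $\pi^{\rm init}$, a change of cell contributes a logarithm of at most $\log(n/\xi)=\ell$. Staying contributes at most $-\log(1-\xi)\le\delta/T$. Therefore

$$R(\mathbf X,\pi^{\rm init})\le\lambda\Big(\ell\sum_t\sigma(X_{t-1},X_t)+\tfrac87\delta\Big).$$

As $\ell\ge8/7$, the result follows. *Q.E.D.*

### 4.2. Proof of lower bound Theorem 5

The construction is a recursive secret-sharing scheme, in the spirit of Mossel and Peres (2003).

*Proof of Theorem 5:* Let $S=\mathbb F^2$, where $\mathbb F$ is a field of prime order between $4h$ and $8h$. Let $\rho$ be the discrete metric. Split the lines through the origin into two equal classes, each of size at least $2h$. Let $L_1,\dots,L_h$ be independent uniform lines, drawn from the two classes alternately.

An instance is a labelling $g$ of the tree of sequences $L_{[t]}$ by points of $S$, such that $g(L_{[t]})-g(L_{[t-1]})\in L_t$. Its observations and costs are as follows.

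- $Y_1$ is constant and $c_1\equiv0$.
- For $t\in[1,h]$, $Y_{t+1}=L_t$ and $c_{t+1}(x,y)=I(y-x\notin L_t)$.
- $Y_T=g(L_{[h]})$ and $c_T(x,y)=I(x\ne Y_T)$.

All costs lie in $[0,1]$, so (1) holds. The policy $X_{t+1}=g(L_{[t]})$ for $t\in[0,h]$, staying put in the last period, has cost $0$ and length at most $h+1$.

Suppose a policy chooses $X_1\ne g(\emptyset)$ but incurs no cost. Then there is a first $t\in[1,h]$ with $X_{t+1}=g(L_{[t]})$. At that time $X_t-g(L_{[t-1]})$ is a non-zero vector in $L_t$. Given the past, $L_t$ contains a prescribed non-zero vector with probability at most $1/(2h)$. So a wrong first move leads to expected cost at least $1/2$.

Now draw $g(\emptyset)$ uniformly from $S$, and draw each increment of $g$ independently and uniformly from its line.

*Claim.* Let $u$ be a node of depth $t\ge1$. The joint law of the labels of any set of fewer than $2^{h-t}$ leaves below $u$, given the label of the parent of $u$, does not depend on that label.

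We use backward induction on $t$. For $t=h$ the set is empty. For $t<h$, at most one child $u'$ of $u$ has $2^{h-t-1}$ or more of the chosen leaves below it. The children's subtrees are independent given $g(u)$. By induction, the law of the chosen labels below every other child does not depend on $g(u)$. Finally, $g(u')$ differs from the label of the parent of $u$ by independent uniform elements of two distinct lines. It is therefore uniform on $S$, whatever that label is. This proves the claim.

Applying the claim to the children of the root shows that any set of fewer than $2^{h-1}$ leaf labels is independent of $g(\emptyset)$. Each call reveals at most one leaf label. Every transcript of fewer than $2^{h-1}$ calls, adaptive or not, thus has the same probability for all values of $g(\emptyset)$. The first move is correct with probability $1/n$. The average cost is at least $\frac12(1-\frac1n)\ge0.4$. *Q.E.D.*

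## 5. Simulation analysis, and proofs of Theorems 3 - 4 and Corollaries 1 - 2

### 5.1. Proof of Theorem 3

We use the following form of the tree embedding theorem.

**LEMMA 4 (Fakcharoenphol, Rao, and Talwar (2004)).** *Let $\rho'$ be a metric of diameter at most $1$ on $n$ points. One can sample in polynomial time successively finer partitions $\mathcal R_0=\{S\},\mathcal R_1,\dots$, in which the cells of $\mathcal R_i$ have diameter at most $2^{-i}$, such that for all $x,y$,*

$$E\sum_i2^{-i}I(\mathcal R_i\text{ separates }x\text{ from }y)=O(\log n)\,\rho'(x,y).$$

*Proof of Theorem 3:* Apply Lemma 4, independently of $\mathbf Y$, to the metric equal to $\max(\rho,\delta/T)$ on distinct pairs. Take $\mathcal P_j=\mathcal R_{3j}$ and $J=\lfloor\log_8(T/\delta)\rfloor+1$. These partitions meet the requirements of Section 2.1. For an explicit $\alpha=O(\log n)$ with $\alpha\ge1$, every policy $\mathbf X$ satisfies

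$$E\sum_t\sigma(X_{t-1},X_t)+\delta\le\alpha\big(\mathrm{LEN}(\mathbf X)+2\delta\big),$$

where the expectation includes the partitions. Choose

$$\beta=\frac\epsilon{36\alpha},\qquad K=\Big\lceil\frac{\lambda\ell}\beta\Big\rceil,\qquad N=\Big\lceil\frac{1024\,nT^2}{\delta^2}\Big\rceil.$$

Let $(q,\pi)$ come from $\mathrm{PROPHET}_k(\mathbf Y)$, with $k$ independent and uniform on $[0,K-1]$. Given the partitions, $\pi$ is non-anticipative and $E[\Phi(q,\pi)]=E_K$. To sample $q_t$ given $Y_{[t]}$, simulate a continuation of the history and run $\mathrm{PROPHET}_k$ on it with a fresh $k$.

Let $\hat{\mathbf X}$ be the policy of Theorem 1. By Theorem 2, averaged over the partitions,

$$\mathrm{COST}(\hat{\mathbf X})\le(1+\beta)\mathrm{COST}(\mathbf X)+9\beta\alpha\big(\mathrm{LEN}(\mathbf X)+2\delta\big)+\frac\delta4+\frac\delta4.$$

Since $9\beta\alpha=\epsilon/4$, this implies the stated guarantee.

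The number $N_k$ of calls made by $\mathrm{PROPHET}_k$ satisfies $N_0=0$ and $N_{k+1}=T(1+N_k)$. Hence $1+N_k\le T^{k+1}$. The policy makes at most $NT^{K+1}$ calls, and applies Lemma 1 once per call. Finally, $K=O(J\ell\alpha^2/\epsilon^2)=O(\ell^4/\epsilon^2)$ and $\log N=O(\ell)$. *Q.E.D.*

### 5.2. Proofs of Corollaries 1 - 2

*Proof of Corollary 1:* The triangle inequality and $d_t\le\rho$ give (1). Every policy satisfies $\mathrm{LEN}\le\Lambda\,\mathrm{COST}$. Apply Theorem 3 with accuracy $\epsilon/(1+\Lambda)$. *Q.E.D.*

*Proof of Corollary 2:* Let $S=[0,m]$ count the completed stages, with $x_0=0$ and $\rho(x,y)=\sum_{x<i\le y}v_i$ for $x<y$. Set

$$c_t(x,y)=\sum_{x<i\le y}Z_t^i\quad(t<T),\qquad c_T(x,y)=\sum_{i>x}Z_T^i.$$

Then (1) holds. Ordered stopping times define a non-decreasing policy with the same cost, and both its cost and its length are at most $1$.

Conversely, given any policy, let $\tau_i$ be the first $t<T$ with $X_t\ge i$, or $T$ if there is none. These times are ordered. Each $Z^i_{\tau_i}$ is among the non-negative terms that the policy pays, so their total is at most the policy's cost. Apply Theorem 3 with both accuracy parameters equal to $\epsilon/3$. *Q.E.D.*

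### 5.3. Proof of Theorem 4

We use the same recursion, with the $m$ options in place of the $J$ scales.

*Proof of Theorem 4:* A plan is now a tuple $q=(q^1,\dots,q^m)$ of distributions on $[1,T]$. Let $\hat F(q)$ be the minimum mean of $F$ over all couplings of these distributions. This function is convex. For submodular $F$, the minimum is attained by applying all $m$ quantile functions to one uniform variable (Lorentz (1953)). Its value and a subgradient are computable in polynomial time (Bach (2019)).

Modifying each coordinate of an optimal coupling through a maximal coupling shows that

$$\hat F(\pi)\le\hat F(q)+\sum_iv_i\,d_{TV}(q^i,\pi^i).\tag{9}$$

A guide $\pi$ is a tuple of positive distributions on $[1,T]$. Its slice at time $t$ is the vector of hazard rates $\pi^i(t)/\sum_{s\ge t}\pi^i(s)$, and the slices determine the guide. The initial guide is uniform. With $\lambda=1/(2\epsilon)$, redefine

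$$\Phi(q,\pi)=\hat F(q)+\lambda\sum_iv_i\mathrm{KL}(q^i\|\pi^i),\qquad R(\tau,\pi)=\lambda\sum_iv_i\log\frac1{\pi^i(\tau_i)}.$$

As shown in Section 7.2, one can compute a plan $q$ and a guide $\kappa$ such that

$$\Phi(q,\pi)\le F(\tau)+R(\tau,\pi)-R(\tau,\kappa)+\frac\epsilon4\qquad\text{for all }\tau\in[1,T]^m.\tag{10}$$

Define GUIDE and PROPHET as before, using (10) in place of (2).

Written in terms of hazard rates, $R(\tau,\pi)$ is a sum over $t$. Its $t$-th term depends only on the slice at $t$ and on the events $\{\tau_i=t\}$ and $\{\tau_i>t\}$. So (8) holds for stopping times. Let OPT now denote the optimal value of $E[F(\tau)]$. Since $R(\tau,\pi^{\rm init})=\lambda\log T$, telescoping with $K=\lceil\epsilon^{-2}\log T\rceil$ gives

$$E_K\le\mathrm{OPT}+\frac{\lambda\log T}K+\frac\epsilon4\le\mathrm{OPT}+\frac{3\epsilon}4.$$

The policy draws $k$ uniformly from $[0,K-1]$ and $U$ uniformly from $(0,1)$. At each time $t$ it calls $\mathrm{GUIDE}_k(Y_{[t]})$. It exercises option $i$ as soon as $\sum_{s\le t}\pi^i(s)\ge U$, a condition that involves only the slices obtained so far.

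The cost of this policy is $E\hat F(\pi)$. By (9), Pinsker's inequality, and the bound $\sqrt{z/2}\le\lambda z+1/(8\lambda)$,

$$E\hat F(\pi)\le E_K+\frac1{8\lambda}\le\mathrm{OPT}+\epsilon.$$

The total number of calls is $N_k\le T^K$. *Q.E.D.*

## 6. Conclusion

Alternating hindsight optimization with conditional simulation works well beyond optimal stopping. It requires neither convexity nor a bound on the number of decisions, provided that foresight is priced according to the distance over which it matters. Several questions remain open.

**Polynomial time.** We do not know whether Theorem 3 can be achieved with a number of calls polynomial in $n$ and $T$ for fixed $\epsilon$ and $\delta$. There is also a gap between $\epsilon^{-2}$ in our exponent and $\epsilon^{-1}$ in Theorem 5.

**Random metrics.** In inventory control without disposal, the price of being at the wrong level depends on future demand. A version of Theorem 1 for metrics that evolve as supermartingales would be a natural route to stochastic lot-sizing.

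**High accuracy for complementary options.** Our lower bound does not apply to Corollary 2 or Theorem 4. These problems share the minimum-cut structure of optimal stopping, and may admit a much better dependence on $\epsilon$.

## 7. Technical Appendix

### 7.1. Proof of Lemma 1

*Proof of Lemma 1:* For a plan $q$ and a guide $\kappa\in\mathcal G$, define

$$G(q,\kappa)\triangleq\sum_t\langle\tilde c_t,q_t\rangle+\lambda\sum_{t,j}w_j\sum_{A,A'\in\mathcal P_j}q_t(A\times A')\log\frac{\kappa_t^j(A,A')}{\pi_t^j(A,A')}.$$

This function is linear in $q$ and concave in $\kappa$. Both domains are explicit polytopes, on which its gradients are polynomially bounded. A standard saddle-point method, such as projected gradient descent–ascent with averaging, therefore finds in polynomial time a pair $(q,\kappa)$ with

$$\max_{\kappa'\in\mathcal G}G(q,\kappa')\le\min_{q'}G(q',\kappa)+\frac\delta8.\tag{11}$$

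On the left, choose

$$\kappa_t'^j(A,A')=(1-n\zeta)\frac{q_t(A\times A')}{\mu_{t-1}(A)}+\frac{n\zeta}{|\mathcal P_j|},$$

using a uniform row when $\mu_{t-1}(A)=0$. This guide belongs to $\mathcal G$. Since $-\log(1-n\zeta)\le2n\zeta$,

$$G(q,\kappa')\ge\Phi(q,\pi)-\tfrac87\lambda T\cdot2n\zeta\ge\Phi(q,\pi)-\frac\delta8.$$

On the right of (11), choose for $q'$ the plan concentrated on $\mathbf x$. This gives (2). *Q.E.D.*

### 7.2. Proof of (10)

*Proof of (10):* Use the convex–concave function

$$G(q,\kappa)=\hat F(q)+\lambda\sum_iv_i\sum_tq^i(t)\log\frac{\kappa^i(t)}{\pi^i(t)},$$

restricting each $\kappa^i$ to have entries at least $\zeta'\triangleq\epsilon/(16\lambda T)$. Before time $T$, all hazard rates arising in the recursion then lie in $[\zeta',1-\zeta']$. So $\log(1/\pi^i(t))\le T\log(1/\zeta')$, and $G$ has a polynomially bounded Lipschitz constant.

We can thus solve the saddle-point problem to gap $\epsilon/8$ in polynomial time. In the analogue of (11), choose $\kappa'^i(t)=(1-T\zeta')q^i(t)+\zeta'$. This gives

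$$G(q,\kappa')\ge\Phi(q,\pi)-2\lambda T\zeta'=\Phi(q,\pi)-\frac\epsilon8.$$

Choosing for $q'$ the plan concentrated on $\tau$ yields (10). *Q.E.D.*
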